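\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Riccati equations and LQ-optimal control for Hilbert space valued transport equations: sharp conditions on the travel times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Linear-Quadratic (LQ) optimal control for Hilbert space valued transport equations that are coupled, controlled and observed at the boundary, with travel times in a compact set $\Sigma\subset(0,\infty)$. We determine the sets $\Sigma$ for which the optimal cost operator of every such system solves the Weiss--Weiss Riccati equation. Under the finite cost condition alone, these are exactly the commensurate sets. If detectability is also assumed, they are exactly the finite sets. In both cases we give formulas for the solution of the operator node Riccati equation and for the optimal feedback. A relaxed equation holds for all detectable systems with finite cost and finitely many inputs if and only if $\Sigma$ is countable. The counterexamples have one input and infinitely many components.
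\end{abstract}

\section{Introduction}

For a system $\dot z=Az+Bu$, $y=Cz+Du$, $z(0)=z_0$, on Hilbert spaces, the Linear-Quadratic (LQ) problem asks for the input that minimizes
\begin{equation}\label{cost}
J(z_0,u)=\int_0^\infty\|u(t)\|^2+\|y(t)\|^2\,\d t .
\end{equation}
If a finite cost can be achieved from every $z_0$, the minimum is $\langle Zz_0,z_0\rangle$ for a bounded operator $Z\ge0$. When $B$ and $C$ are bounded, $Z$ solves an algebraic Riccati equation with the weight $I+D^*D$, see \cite{CZ}.

That equation can be false under boundary control \cite{WZ}. Weiss and Weiss \cite{WW} and Staffans \cite{St98} found that it should read
\begin{equation}\label{WW}
2\operatorname{Re}\langle Az,Zz\rangle+\|Cz\|^2=\big\|(\Omega^*\Omega)^{-\frac12}(B_\omega^*Z+D^*C)z\big\|^2,\qquad z\in D(A).
\end{equation}
The Yosida extension $B^*_\omega g$ is the weak limit of $B_s^*g:=sB^*(sI-A^*)^{-1}g$ as $s\to+\infty$, defined for those $g$ for which it exists. For a stable system with transfer function $G$, the operator $\Omega$ is the limit at $+\infty$ of a spectral factor of the Popov function $\Phi(\omega)=I+G(\ii\omega)^*G(\ii\omega)$. A spectral factor is a function $\chi_0$ which, together with its inverse, belongs to $\mathbf H^\infty$ of the right half-plane and satisfies $\chi_0(\ii\omega)^*\chi_0(\ii\omega)=\Phi(\omega)$ almost everywhere.

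The existence of $\Omega$ is a hypothesis in \cite{WW,St98}, and it does not follow from the regularity of $G$, see \cite{WW}. It is known for impulse responses in certain algebras of measures \cite{St95,Mik02}, by factorization theorems of Wiener type such as those in \cite{BKS}. For symbols that are only continuous and almost periodic, spectral factors are more delicate, see \cite{Law}. The integral Riccati equation \cite{Mik16} and the operator node Riccati equation \cite{OS} need no such hypothesis, but they contain the feedback as a further unknown. The latter has recently been applied to passive and dissipative systems \cite{HJ,HR}.

The closest work to ours is that of Hastir, Jacob and Zwart \cite{HJZ}, which builds on \cite{HJZ24}. For finitely many transport equations with one common speed, they solve both the operator node equation and \eqref{WW} in terms of a matrix Riccati equation. Finitely many equations with commensurate travel times reduce to this case \cite[Remark~2.2]{HJZ24}. The extension to different speeds is proposed in \cite{HJZ} as an open direction.

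In this note we find out how far their result extends. The travel time becomes a self-adjoint operator on a Hilbert space, with spectrum in a compact set $\Sigma\subset(0,\infty)$. This covers finite networks, infinite networks, and continua of transport equations (for the control of such continua see \cite{AK}). Theorem~\ref{thm:main} gives three exact thresholds.
\begin{itemize}
\item Equation \eqref{WW} holds for all systems with finite cost if and only if $\Sigma$ is \emph{commensurate}, that is, $\Sigma\subset h\mathbb N$ for some $h>0$.
\item It holds for all detectable systems with finite cost if and only if $\Sigma$ is \emph{finite}.
\item A relaxed version, with the limit in $s$ taken outside the norm, holds for all detectable systems with finite cost and finitely many inputs if and only if $\Sigma$ is \emph{countable}.
\end{itemize}
In the first two cases, Theorem~\ref{thm:node} gives the solution of the operator node equation and the optimal feedback. For detectable systems it also allows infinitely many travel times under a summability condition. For stable finite networks, the mere existence of $\Omega$ is within reach of the factorization results quoted above. Our proof uses no factorization, and it covers unstable systems and infinite-dimensional input spaces.

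Section~\ref{sec:class} introduces the systems and computes the optimal cost. The Riccati equations are treated in Section~\ref{sec:ric}. Section~\ref{sec:ex} contains the three examples that prove sharpness, and Section~\ref{sec:persp} lists what is left open.

\section{System class and linear-quadratic optimal control}\label{sec:class}

Let $H,U,Y$ be separable complex Hilbert spaces, and let $\tau\in\cL(H)$ be self-adjoint with $\sigma(\tau)\subset[\tau_-,\tau_+]\subset(0,\infty)$. For $\zeta\in[0,1]$ and $t\ge0$, consider
\begin{equation}\label{sys}
\begin{aligned}
\tau\frac{\partial z}{\partial t}(\zeta,t)&=-\frac{\partial z}{\partial\zeta}(\zeta,t),\qquad z(\cdot,0)=z_0,\\
z(0,t)&=A_dz(1,t)+B_du(t),\\
y(t)&=C_dz(1,t)+D_du(t).
\end{aligned}
\end{equation}
The operators $A_d\in\cL(H)$, $B_d\in\cL(U,H)$, $C_d\in\cL(H,Y)$ and $D_d\in\cL(U,Y)$ are arbitrary. The state space is $X=\LL^2(0,1;H)$ with $\langle f,g\rangle_X=\int_0^1\langle\tau f,g\rangle\,\d\zeta$. The points of $\sigma(\tau)$ are the \emph{travel times}.

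Equations $\partial_t\tilde z_j=-\partial_\eta(\lambda_j(\eta)\tilde z_j)$, $j=1,\dots,n$, with bounded measurable speeds $\lambda_j\ge\epsilon>0$ take this form after the substitution
\[
\tau_j=\int_0^1\lambda_j^{-1},\qquad \zeta=\tau_j^{-1}\int_0^\eta\lambda_j^{-1},\qquad z_j(\zeta)=\lambda_j(\eta)\tilde z_j(\eta).
\]
The class of \cite{HJZ} is the case $H=\mathbb C^n$, $\tau=hI$.

\subsection{System theoretic properties}

By the spectral theorem, we may regard $H$ as an $\LL^2$-space on which $\tau$ multiplies by a function $\tau(\xi)$. Define $\Gamma:X\to\LL^2(0,\infty;H)$ and the delay $\cD$ on $\LL^2(0,\infty;H)$ by
\[
(\Gamma z_0)(t,\xi)=\one_{t<\tau(\xi)}\,z_0\big(1-t/\tau(\xi),\xi\big),\qquad
(\cD f)(t,\xi)=\one_{t\ge\tau(\xi)}\,f\big(t-\tau(\xi),\xi\big).
\]
Both are isometries. Along characteristics, \eqref{sys} becomes an equation for the outflow $v=z(1,\cdot)$:
\begin{equation}\label{outflow}
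v=\Gamma z_0+\cD(A_dv+B_du),\qquad y=C_dv+D_du .
\end{equation}
The two terms of $v$ have disjoint supports in $(t,\xi)$. By time invariance this gives
\begin{equation}\label{statebound}
\|z(t)\|^2\le\int_t^{t+\tau_+}\|v\|^2 .
\end{equation}

Fix $\alpha>0$ with $\|A_d\|e^{-\alpha\tau_-}\le\frac12$. A Neumann series in $e^{\alpha t}\LL^2$ solves \eqref{outflow} and shows that
\begin{equation}\label{wp}
\|z(t)\|+\|v\|_{\LL^2(0,t)}+\|y\|_{\LL^2(0,t)}\le ce^{\alpha t}\big(\|z_0\|+\|u\|_{\LL^2(0,t)}\big).
\end{equation}
So \eqref{sys} is a well-posed system. Its system node acts on pairs $w=(z,u)$ by
\begin{align*}
Sw&=(\dot z,y):=\big(-\tau^{-1}z',\,C_dz(1)+D_du\big),\\
D(S)&=\{(z,u)\in\mathrm H^1(0,1;H)\times U:\ z(0)=A_dz(1)+B_du\}.
\end{align*}
Setting $u=0$ gives $A$ and $C$. We refer to \cite[Chapter~4]{StBook} for system nodes. In particular, if $(z_0,u(0))\in D(S)$ and $u$ is smooth, the trajectory is classical: $z$ is continuously differentiable and $w(t)=(z(t),u(t))$ is continuous in $D(S)$.

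From now on, $s$ and $s'$ are real and larger than $2\alpha$. The operator $x_s=(sI-A_{-1})^{-1}B\in\cL(U,X)$ and the transfer function are
\[
(x_su)(\zeta)=e^{-s\zeta\tau}b_su,\qquad G(s)=D_d+C_de^{-s\tau}b_s,\qquad b_s:=(I-A_de^{-s\tau})^{-1}B_d .
\]
The pair $e_su:=(x_su,u)$ lies in $D(S)$, and $Se_su=(sx_su,G(s)u)$. As $s\to\infty$,
\begin{equation}\label{asym}
\|x_s\|=O(s^{-1/2}),\qquad \|b_s-B_d\|\to0,\qquad\|G(s)-D_d\|\to0 .
\end{equation}
Thus the system is regular with $D=D_d$, and $B_s^*=sx_s^*$. For $z_0\in X$ and $u\in\LL^2$, the Laplace transform of $w(t)$ is
\begin{equation}\label{laplace}
\hat w(s)=\big((sI-A)^{-1}z_0,0\big)+e_s\hat u(s)\in D(S).
\end{equation}

\subsection{LQ-optimal control}

We use two hypotheses.
\begin{itemize}
\item[(FC)] \emph{Finite cost.} For each $z_0\in X$ there is an input with $J(z_0,u)<\infty$.
\item[(DET)] \emph{Detectability.} There is a constant $c$ such that $\|v\|^2_{\LL^2(0,\infty)}\le c\big(\|z_0\|^2+J(z_0,u)\big)$ for all trajectories.
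\end{itemize}
Condition (DET) holds if the semigroup is exponentially stable, or becomes so when $A_d$ is replaced by $A_d+L_dC_d$ for some $L_d\in\cL(Y,H)$. Indeed, the boundary condition can be written as $z(0,\cdot)=(A_d+L_dC_d)v+(B_d+L_dD_d)u-L_dy$.

The triples $(z_0,u,y)$ of finite cost form a closed subspace of $X\times\LL^2\times\LL^2$, which under (FC) projects onto $X$. Hence the optimal input is unique, and it is a bounded linear function of $z_0$. Throughout, $Z$ is the optimal cost operator. We compute it in two situations.

\begin{proposition}\label{prop:comm}
Assume (FC) and $\sigma(\tau)\subset h\mathbb N$. On the finite direct sum $\mathbf X=\bigoplus_{l\ge0}\one_{(lh,\infty)}(\tau)H$, consider the discrete-time system
\begin{equation}\label{disc}
\mathbf x_{k+1}^l=\mathbf x_k^{l+1}+\one_{\{(l+1)h\}}(\tau)(A_d\mathbf x_k^0+B_du_k),\qquad y_k=C_d\mathbf x^0_k+D_du_k .
\end{equation}
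Its control algebraic Riccati equation has a smallest nonnegative solution $\boldsymbol\Pi=(\boldsymbol\Pi_{ll'})$. Extend the blocks by zero to operators on $H$. Then $Z=\Gamma^*\cZ\Gamma$, where
\[
(\cZ f)(t+lh)=\sum_{l'}\boldsymbol\Pi_{ll'}f(t+l'h),\qquad 0\le t<h .
\]
\end{proposition}

\begin{proof}
We use the lifting of \cite{HJZ24}. For $t\in[0,h)$, put $u_k=u(t+kh)$, $y_k=y(t+kh)$ and $\mathbf x_k^l=\one_{(lh,\infty)}(\tau)v(t+(k+l)h)$. Then \eqref{outflow} is \eqref{disc} for almost every $t$. The map $z_0\mapsto\mathbf x_0=((\Gamma z_0)(t+lh))_l$ is unitary from $X$ onto $\LL^2(0,h;\mathbf X)$, and $J$ is the integral over $t$ of $\sum_k\|u_k\|^2+\|y_k\|^2$.

Applying (FC) to states $\mathbf x_0$ that do not depend on $t$ gives the finite cost condition for \eqref{disc}. The optimal cost operator of \eqref{disc} is then $\boldsymbol\Pi$, see \cite{OC}. Its optimal input is a bounded linear function of $\mathbf x_0$, so we may minimize for each $t$ separately.
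\end{proof}

For general $\tau$, define on $\LL^2(0,\infty;H\times U)$ the cost and constraint operators
\[
\cQ=\begin{bmatrix}C_d^*C_d&C_d^*D_d\\D_d^*C_d&I+D_d^*D_d\end{bmatrix},\qquad
\cR=\begin{bmatrix}I-\cD A_d&-\cD B_d\end{bmatrix},
\qquad\text{and let}\quad
\cM=\begin{bmatrix}\cQ&\cR^*\\ \cR&0\end{bmatrix}.
\]

\begin{proposition}\label{prop:series}
Assume (FC) and (DET), and let $0<\kappa\le\|\cM\|^{-2}$. Then $\cM$ is boundedly invertible, $\|I-\kappa\cM^2\|<1$, and $Z=\Gamma^*\cZ\Gamma$ with
\begin{equation}\label{series}
\cZ=-[\cM^{-1}]_{22}=-\kappa\sum_{k=0}^\infty\big[\cM(I-\kappa\cM^2)^k\big]_{22}.
\end{equation}
\end{proposition}

\begin{proof}
We first show that $\cR$ is onto. For an optimal trajectory, let $\phi(t)=\int_t^\infty\|v\|^2+\|u\|^2$. Tails of optimal trajectories are optimal, so (DET) and \eqref{statebound} give
\[
\phi(t)\le c\|z(t)\|^2\le c\big(\phi(t)-\phi(t+\tau_+)\big).
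\]
Hence $\phi(t)\le c'e^{-\epsilon t}\|z_0\|^2$ for some $c',\epsilon>0$. Every function $g$ supported in $(0,\tau_-)$ equals $\Gamma z_0$ for some $z_0$. So $\cR f=g$ has a solution whose norm on $(l\tau_-,(l+1)\tau_-)$ is at most $c''\rho^l\|g\|$, where $\rho<1$. A general $g\in\LL^2$ is an orthogonal sum of such functions, shifted to the right by multiples of $\tau_-$. The sum of the shifted solutions converges in $\LL^2$ by Young's inequality for sequences. It solves $\cR f=g$, since $\cR$ commutes with right shifts.

Next, (DET) with $z_0=0$ shows that $\cQ$ is coercive on $\ker\cR$. These are Brezzi's conditions \cite{Bre}. Given $f_0$ and $g$, the functional $\langle\cQ f,f\rangle-2\operatorname{Re}\langle f_0,f\rangle$ has a unique minimizer on $\{\cR f=g\}$, characterized by $f_0-\cQ f\in(\ker\cR)^\perp=\operatorname{ran}\cR^*$. As $\cR^*$ is injective, $\cM$ is bijective. It is also self-adjoint, which gives the norm bound and the series.

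By (DET), every trajectory of finite cost has $f=(v,u)\in\LL^2$. The optimal one therefore satisfies $\cM(f,p)=(0,\Gamma z_0)$ for some $p$. Its cost is $\langle\cQ f,f\rangle=-\langle p,\Gamma z_0\rangle=\langle\cZ\Gamma z_0,\Gamma z_0\rangle$.
\end{proof}

\section{Riccati equations and spectral factorization}\label{sec:ric}

\subsection{Operator node Riccati equation}

On $D(S)$, consider the bounded Hermitian form
\[
q(w_1,w_2)=\langle\dot z_1,Zz_2\rangle+\langle Zz_1,\dot z_2\rangle+\langle y_1,y_2\rangle+\langle u_1,u_2\rangle,\qquad q(w):=q(w,w).
\]

\begin{definition}[\cite{OS}]
The operators $Z$ and $K\&L\in\cL(D(S),U)$ solve the operator node Riccati equation if $q(w)=\|K\&L\,w\|^2$ for all $w\in D(S)$.
\end{definition}

We have $q(w,e_s\tilde u)=\langle N_sw,\tilde u\rangle$ and $q(e_s\tilde u)=\langle P_s\tilde u,\tilde u\rangle$, where
\[
N_sw:=x_s^*Z(\dot z+sz)+G(s)^*y+u,\qquad P_s:=N_se_s=I+G(s)^*G(s)+2s\,x_s^*Zx_s\ge I .
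\]
By \eqref{asym}, the operators $P_s$ are uniformly bounded, and
\begin{equation}\label{Ns}
N_sw=B_s^*Zz+D_d^*y+u+o(1)\qquad(s\to\infty).
\end{equation}
The next proposition is a form of a general fact from \cite{Mik16,OS}. We include a proof.

\begin{proposition}\label{prop:res}
Under (FC), we have $q(w)=\|P_s^{-1/2}N_sw\|^2$ for all $w\in D(S)$ and $s>2\alpha$.
\end{proposition}

\begin{proof}
For a trajectory, put
\[
\Delta(t)=\int_0^t\big(\|u\|^2+\|y\|^2\big)+\langle Zz(t),z(t)\rangle-\langle Zz_0,z_0\rangle .
\]
By the principle of optimality, $\Delta\ge0$, and $\Delta\equiv0$ for optimal trajectories. Classical trajectories satisfy $\Delta(t)=\int_0^tq(w(\cdot))$. One starts from every point of $D(S)$, so $q\ge0$.

Let $z_0\in D(A)$ and $u\in C_c^\infty(0,\infty;U)$. Applying \eqref{wp} to the trajectory and its derivative shows that $w(t)=O(e^{\alpha t})$ in $D(S)$. The Cauchy--Schwarz inequality gives
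\[
q(\hat w(s))\le\frac1s\int_0^\infty e^{-st}q(w(t))\,\d t=\int_0^\infty e^{-st}\Delta(t)\,\d t .
\]
By \eqref{wp} and \eqref{laplace}, the outer terms are continuous in $(z_0,u)\in X\times\LL^2$. Hence $q(\hat w(s))=0$ for every optimal trajectory. Since $q\ge0$, this $\hat w(s)$ is $q$-orthogonal to all of $D(S)$.

Given $w\in D(S)$, take the optimal trajectory from $z_0=sz-\dot z$. By \eqref{laplace}, $w=\hat w(s)+e_s\tilde u$ for some $\tilde u\in U$. Therefore $N_sw=P_s\tilde u$ and $q(w)=\langle P_s\tilde u,\tilde u\rangle$.
\end{proof}

The issue is whether one may let $s\to\infty$. Suppose that $\tau$ has pure point spectrum, with distinct eigenvalues $\tau_j$ and eigenprojections $E_j$, and that
\begin{equation}\label{summ}
\sum_j\beta_j<\infty,\qquad\beta_j:=\big\|E_j\begin{bmatrix}A_d&B_d\end{bmatrix}\big\| .
\end{equation}
This is automatic when $\sigma(\tau)$ is finite. Extend functions on $(0,\infty)$ by zero, and let $\cW$ be the set of operators on a vector-valued $\LL^2(0,\infty)$ of the form
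\[
(Tf)(t)=\sum_{\gamma\in\mathbb R}T_\gamma(t)f(t+\gamma),\qquad\|T\|_\cW:=\sum_\gamma\|T_\gamma\|_\infty<\infty .
\]
Here each operator-valued function $T_\gamma$ is right-continuous with left limits in norm, and vanishes for $t<\max(0,-\gamma)$. Testing $T$ on functions that are constant on $(t+\gamma,t+\gamma+\epsilon)$ and $(t,t+\epsilon)$ and vanish elsewhere, and letting $\epsilon\to0$, gives
\begin{equation}\label{coef}
\|T_\gamma\|_\infty\le\|T\| .
\end{equation}
In particular, the coefficients are unique and $\cW$ is a Banach algebra.

\begin{lemma}\label{lem:W}
The operator $\cZ$ of Proposition~\ref{prop:comm} belongs to $\cW$. If $\tau$ has pure point spectrum and \eqref{summ} holds, so does the operator $\cZ$ of Proposition~\ref{prop:series}, and \eqref{series} converges in $\cW$.
\end{lemma}

\begin{proof}
The first statement is immediate. The second is a Wiener lemma of a known type \cite{Kur}, and we prove it by a growth argument in the manner of Hulanicki \cite{Hul}. By \eqref{summ}, the operators $\cM$ and $T=I-\kappa\cM^2$ belong to $\cW$. Given $\epsilon>0$, write $T=T'+T''$, where $T'$ has finitely many terms, say $d$, and $\|T''\|_\cW\le\epsilon$.

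Expand $T^k$ into products whose factors are either $T'$ or single terms of $T''$. Each product involves at most $(k+1)^d$ different shifts. By \eqref{coef}, its norm in $\cW$ is at most $(k+1)^d$ times its operator norm. Summing over the products,
\[
\|T^k\|_\cW\le(k+1)^d(\|T'\|+\epsilon)^k\le(k+1)^d(\|T\|+2\epsilon)^k .
\]
This is summable in $k$ for small $\epsilon$, since $\|T\|<1$.
\end{proof}

For $\cZ\in\cW$ and $r>0$, define
\begin{equation}\label{gains}
\begin{gathered}
\Pi=\sum_{i,j}E_i\cZ_{\tau_j-\tau_i}(\tau_i^-)E_j,\qquad F_r=\sum_iB_d^*E_i\cZ_{r-\tau_i}(\tau_i^-),\\
P=I+D_d^*D_d+B_d^*\Pi B_d,\qquad V=D_d^*C_d+B_d^*\Pi A_d .
\end{gathered}
\end{equation}
The terms of $\Pi$ with a fixed difference $\tau_j-\tau_i$ have mutually orthogonal initial spaces and ranges. So $\Pi$ is a well-defined operator with $\|\Pi\|\le\|\cZ\|_\cW$. Moreover, $\sum_r\|F_r\|\le\|\cZ\|_\cW\sum_i\beta_i$ and $\sum_jF_{\tau_j}E_j=B_d^*\Pi$. Finally, let
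\[
z[r]:=\sum_{j:\,\tau_j>r}E_jz(1-r/\tau_j).
\]
This vector collects the interior values of $z$ that reach $\zeta=1$ after time $r$.

\begin{theorem}\label{thm:node}
Assume (FC) and one of the following:
\begin{itemize}
\item[(i)] $\sigma(\tau)$ is commensurate;
\item[(ii)] (DET) holds, $\tau$ has pure point spectrum, and \eqref{summ} holds.
\end{itemize}
Let $\cZ$ be given by Proposition~\ref{prop:comm} or~\ref{prop:series}, respectively. Then $P\ge I$, and the operator node Riccati equation is solved by $Z=\Gamma^*\cZ\Gamma$ and
\begin{equation}\label{KL}
K\&L\,(z,u)=P^{\frac12}u+P^{-\frac12}\Big(Vz(1)+\sum_{r>0}F_rz[r]\Big).
\end{equation}
An input is optimal if and only if, for almost every $t$,
\begin{equation}\label{feedback}
u(t)=-P^{-1}\Big(Vz(1,t)+\sum_{r>0}F_r\,z(\cdot,t)[r]\Big).
\end{equation}
For non-classical trajectories, $z(\cdot,t)[r]$ stands for $\one_{(r,\infty)}(\tau)v(t+r)$.
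\end{theorem}

\begin{proof}
The identity $b_s=A_de^{-s\tau}b_s+B_d$ gives $\|E_jb_s\|\le c\beta_j$, uniformly in $s$. Also,
\begin{equation}\label{Gx}
(\Gamma x_su)(t)=\sum_j\one_{[0,\tau_j)}(t)\,e^{-s(\tau_j-t)}E_jb_su .
\end{equation}

\emph{Step 1: the limit of $B_s^*Zz$.} Let $z\in\mathrm H^1(0,1;H)$. The series $(\Gamma z)(t)=\sum_j\one_{[0,\tau_j)}(t)E_jz(1-t/\tau_j)$ converges uniformly, because its terms are orthogonal and $\sum_j\|E_jz\|_\infty^2\le c\|z\|_{\mathrm H^1}^2$. Thus $\Gamma z$ is bounded and has left limits
\[
(\Gamma z)(r^-)=z[r]+\one_{\{r\}}(\tau)z(0),\qquad r>0 .
\]
By Lemma~\ref{lem:W}, the function $g=\cZ\Gamma z$ is also bounded, with $g(\tau_i^-)=\sum_{r>0}\cZ_{r-\tau_i}(\tau_i^-)(\Gamma z)(r^-)$. By \eqref{Gx},
\[
B_s^*Zz=\sum_ib_s^*E_i\;s\int_0^{\tau_i}e^{-s(\tau_i-t)}g(t)\,\d t .
\]
The $i$th term is bounded by $c\beta_i\|g\|_\infty$ and tends to $B_d^*E_ig(\tau_i^-)$. So the sum converges in norm as $s\to\infty$, and
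\begin{equation}\label{BZ}
B_\omega^*Zz=B_d^*\Pi z(0)+\sum_{r>0}F_rz[r] .
\end{equation}

\emph{Step 2: the limit of $P_s$.} Again by \eqref{Gx},
\[
2s\,x_s^*Zx_s=\sum_{i,j,\gamma}b_s^*E_i\Big[2s\int e^{-s(\tau_i-t)}e^{-s(\tau_j-t-\gamma)}\cZ_\gamma(t)\,\d t\Big]E_jb_s ,
\]
where the integral runs over $0<t<\tau_i$, $0<t+\gamma<\tau_j$. Put $\delta=\tau_j-\tau_i-\gamma$. The bracket has norm at most $e^{-s|\delta|}\|\cZ_\gamma\|_\infty$, and it tends to $\cZ_\gamma(\tau_i^-)$ if $\delta=0$. The terms are dominated by the summable family $c^2\beta_i\beta_j\|\cZ_\gamma\|_\infty$. Hence $2s\,x_s^*Zx_s\to B_d^*\Pi B_d$ and $P_s\to P$ in operator norm. In particular, $P\ge I$.

\emph{Step 3: the Riccati equation.} For $w\in D(S)$, combine \eqref{Ns}, \eqref{BZ} and $z(0)=A_dz(1)+B_du$ to get
\[
N_sw\to Pu+Vz(1)+\sum_rF_rz[r]=P^{\frac12}K\&L\,w .
\]
Letting $s\to\infty$ in Proposition~\ref{prop:res} gives $q(w)=\|K\&L\,w\|^2$.

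\emph{Step 4: the feedback.} Classical trajectories satisfy $\Delta(t)=\int_0^t\|K\&L\,w(\cdot)\|^2$. By \eqref{wp}, the signals $\one_{(r,\infty)}(\tau)v(\cdot+r)$ depend continuously in $\LL^2_{\rm loc}$ on $(z_0,u)$, uniformly in $r$. The identity therefore extends to all trajectories, and \eqref{feedback} is equivalent to $\Delta\equiv0$. Optimal trajectories have $\Delta\equiv0$. Conversely, $\Delta\equiv0$ and $Z\ge0$ imply $J(z_0,u)\le\langle Zz_0,z_0\rangle$.
\end{proof}

\begin{remark}
If $\tau=hI$, then \eqref{disc} is the system $(A_d,B_d,C_d,D_d)$. In this case $Z$ is multiplication by $\Pi=\boldsymbol\Pi$, and every term $F_rz[r]$ vanishes. For $H=\mathbb C^n$ this is \cite[Theorem~1]{HJZ}.
\end{remark}

\subsection{Weiss--Weiss Riccati equation and spectral factorization}

\begin{definition}
Assume (FC). We say that the \emph{Weiss--Weiss equation holds} if $ZD(A)\subset D(B_\omega^*)$ and \eqref{WW} is satisfied for some boundedly invertible $\Omega\in\cL(U)$. We say that the \emph{relaxed equation holds} if, for some such $\Omega$,
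\begin{equation}\label{relaxed}
2\operatorname{Re}\langle Az,Zz\rangle+\|Cz\|^2=\lim_{s\to\infty}\big\|(\Omega^*\Omega)^{-\frac12}(B_s^*Z+D^*C)z\big\|^2,\qquad z\in D(A).
\end{equation}
\end{definition}

We first relate $N_s$ to spectral factors, by the usual completion of squares in the frequency domain, cf.\ \cite{WW}.

\begin{proposition}\label{prop:sf}
Assume (FC) and that $G$ extends to a function in $\mathbf H^\infty$. If $\chi_0$ is a spectral factor of $\Phi$, then $N_se_{s'}=\chi_0(s)^*\chi_0(s')$.
\end{proposition}

\begin{proof}
Take the input $u(t)=e^{st}u_1+e^{s't}u_2$ for $t<0$, followed by any $u_+\in\LL^2(0,\infty;U)$. For $t<0$ the output is $e^{st}G(s)u_1+e^{s't}G(s')u_2$, and the state at time $0$ is $z_0=x_su_1+x_{s'}u_2$. The resolvent identity gives $C(\lambda I-A)^{-1}x_s=(G(\lambda)-G(s))/(s-\lambda)$ for large $\operatorname{Re}\lambda$. It follows that the output on all of $\mathbb R$ is the image of $u$ under the Fourier multiplier $G$.

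The cost over $\mathbb R$ is thus $\|\chi_0u\|^2_{\LL^2(\mathbb R)}$. The multiplier $\chi_0$ is causal and maps $\LL^2(0,\infty;U)$ onto itself. Minimizing over $u_+$ gives
\[
\int_{-\infty}^0\|e^{st}\chi_0(s)u_1+e^{s't}\chi_0(s')u_2\|^2\,\d t=\int_{-\infty}^0\big(\|u\|^2+\|y\|^2\big)\,\d t+\langle Zz_0,z_0\rangle .
\]
Comparing the mixed terms, we find $\chi_0(s)^*\chi_0(s')=I+G(s)^*G(s')+(s+s')x_s^*Zx_{s'}=N_se_{s'}$.
\end{proof}

\begin{theorem}\label{thm:WW}
(a) Under the assumptions of Theorem~\ref{thm:node}, the Weiss--Weiss equation holds with $\Omega=P^{1/2}$, and $B_\omega^*Z$ is given by \eqref{BZ}. The function
\[
\chi(s):=K\&L\,e_s=P^{\frac12}+P^{-\frac12}\Big(Ve^{-s\tau}+\sum_{r>0}F_r\one_{(r,\infty)}(\tau)e^{-s(\tau-r)}\Big)b_s
\]
tends to $\Omega$ in norm. If $G\in\mathbf H^\infty$, then $\chi$ extends to a spectral factor of $\Phi$.

(b) Assume (FC) and (DET). If $\tau$ has pure point spectrum and $\dim U<\infty$, then $P_s$ converges, and the relaxed equation holds with $\Omega^*\Omega=\lim P_s$.
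\end{theorem}

\begin{proof}
(a) Let $z\in D(A)$. The left-hand side of \eqref{WW} is $q((z,0))$, and \eqref{BZ} gives $K\&L\,(z,0)=P^{-1/2}(B^*_\omega Z+D^*C)z$. This proves \eqref{WW}. Next,
\[
\|\one_{(r,\infty)}(\tau)e^{-s(\tau-r)}b_s\|\le c\sum_{\tau_j>r}\beta_je^{-s(\tau_j-r)} ,
\]
so $\chi(s)\to P^{1/2}$ by dominated convergence.

If $G\in\mathbf H^\infty$, then $\Phi$ is bounded and coercive, so it has a spectral factor $\chi_0$, see \cite{WW}. Theorem~\ref{thm:node} and Proposition~\ref{prop:sf} give $\chi(s)^*\chi(s')=\chi_0(s)^*\chi_0(s')$. Fix $s$ so large that $\chi(s)$ is invertible. Then $\chi(s')=W\chi_0(s')$ for all $s'$, where $W=\chi(s)\chi_0(s)^{-1}$ is unitary.

(b) For $a>0$, let $\pi_s^a(t)=\sqrt{2s}\,e^{-s(a-t)}\one_{(0,a)}(t)$, and let $\pi_s^a=0$ for $a\le0$. For $a,a'>0$, the inner product $\langle\pi^a_s,\pi_s^{a'}\rangle$ tends to $1$ if $a=a'$, and to $0$ otherwise. Equip the bounded families $(f_s)$ in $\LL^2(0,\infty;H\times U\times H)$ with the seminorm $\limsup_{s\to\infty}\|f_s\|$. Let $\mathcal F$ be the closed span of the families $(\pi_s^ap)$, with $p$ a constant vector. The inner product of any two families in $\mathcal F$ has a limit as $s\to\infty$.

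For $p\in E_jH$ and $a>0$, we have $\cD\pi_s^ap=\pi_s^{a+\tau_j}p+o(1)$ and $\cD^*\pi_s^ap=\pi_s^{a-\tau_j}p$. The eigenvectors span a dense subspace of $H$, so $\mathcal F$ is invariant under $\cM$. It is then invariant under $\cM^{-1}$, which is a norm limit of polynomials in $\cM$.

By \eqref{asym} and the orthogonal expansion \eqref{Gx}, which does not require \eqref{summ}, the family $(0,0,\sqrt{2s}\,\Gamma x_su)$ belongs to $\mathcal F$. So $2s\langle Zx_su,x_su\rangle$ converges for every $u$, by Proposition~\ref{prop:series}. Since $\dim U<\infty$, the operators $P_s$ converge in norm. Proposition~\ref{prop:res} shows that $N_s(z,0)$ is bounded in $s$ and, together with \eqref{Ns}, gives \eqref{relaxed}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma\subset(0,\infty)$ be compact and nonempty. Consider all systems \eqref{sys}, on arbitrary separable spaces $H,U,Y$, with $\sigma(\tau)\subset\Sigma$.
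\begin{itemize}
\item[(a)] The Weiss--Weiss equation holds for all those satisfying (FC) if and only if $\Sigma$ is commensurate.
\item[(b)] It holds for all those satisfying (FC) and (DET) if and only if $\Sigma$ is finite.
\item[(c)] The relaxed equation holds for all those satisfying (FC), (DET) and $\dim U<\infty$ if and only if $\Sigma$ is at most countable.
\end{itemize}
The three statements remain true if only systems with $U=\mathbb C$ are considered.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:WW}, since a self-adjoint operator with countable spectrum has pure point spectrum. Necessity in (b) and (c) is proved in Sections~\ref{ex:inf} and~\ref{ex:unc}. If $\Sigma$ is not commensurate, then it is infinite or contains two points with irrational ratio. These cases are covered by Sections~\ref{ex:inf} and~\ref{ex:two}. All three examples have $U=\mathbb C$.
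\end{proof}

\section{Examples showing that the conditions on the travel times are necessary}\label{sec:ex}

In this section $U=\mathbb C$, (FC) holds and $G\in\mathbf H^\infty$. The spectral factor $\chi_0$ is then the outer function with modulus $\Phi^{1/2}$. Let $\d\nu_s=\frac{s\,\d\omega}{\pi(s^2+\omega^2)}$ and
\[
\theta_{s,s'}(f)=\frac1{2\pi}\int_{\mathbb R}\Big(\frac{\omega}{s^2+\omega^2}-\frac{\omega}{s'^2+\omega^2}\Big)f(\omega)\,\d\omega .
\]
The kernel is integrable, so $\theta_{s,s'}$ is continuous in the supremum norm. For a continuous branch of the argument, the formula for outer functions reads
\begin{equation}\label{outer}
\log|\chi_0(s)|^2=\int\log\Phi\,\d\nu_s,\qquad\arg\chi_0(s)-\arg\chi_0(s')=\theta_{s,s'}(\log\Phi).
\end{equation}

\begin{lemma}\label{lem:fail}
If $\chi_0(s)$ has no limit as $s\to\infty$, then $Zz\notin D(B_\omega^*)$ for some $z\in D(A)$. If $|\chi_0(s)|$ has no limit, the relaxed equation fails as well.
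\end{lemma}

\begin{proof}
Choose $a,a'>2\alpha$ with $\chi_0(a)\ne\chi_0(a')$. Then $e_a1-e_{a'}1=(z,0)$ with $z\in D(A)$. By \eqref{Ns} and Proposition~\ref{prop:sf},
\[
(B_s^*Z+D^*C)z=\overline{\chi_0(s)}\,\big(\chi_0(a)-\chi_0(a')\big)+o(1).\qedhere
\]
\end{proof}

\subsection{Infinitely many travel times}\label{ex:inf}

Let $\Sigma$ be infinite. We construct a system with $A_d=0$ for which $\arg\chi_0(s)$ does not converge. Its semigroup is nilpotent, so (FC) and (DET) hold. The construction rests on the classical logarithmic growth of the triangular part of the Hilbert matrix, see \cite{KP}.

Let $APW$ be the Banach algebra of functions $f=\sum_\gamma\hat f(\gamma)e^{\ii\gamma\omega}$ with $\|f\|_W=\sum|\hat f(\gamma)|<\infty$. For real $f\in APW$, put $\ell_s(f)=\sum_{\gamma<0}e^{s\gamma}\operatorname{Im}\hat f(\gamma)$. Then
\begin{equation}\label{ell}
\theta_{s,s'}(f)=\ell_s(f)-\ell_{s'}(f),\qquad|\ell_s(f)|\le\tfrac12\|f\|_W,\qquad\lim_{s\to\infty}\ell_s(f)=0 .
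\end{equation}
Let $Q$ be the $m\times m$ matrix with $Q_{jj}=\frac12$ and $Q_{jl}=\frac{\ii}{2\pi(l-j)}$ for $j\neq l$. Hilbert's inequality gives $0\le Q\le I$. For points $t_1<\dots<t_m$ of $\Sigma$, we call
\[
\varphi(\omega)=\frac1m\sum_{j,l}Q_{jl}e^{\ii\omega(t_j-t_l)}
\]
a \emph{block}. It satisfies $0\le\varphi\le1$. Its coefficients at negative frequencies are positive multiples of $\ii$, with sum $\ii L_m$, where $L_m=\frac1{2\pi}\sum_{k=2}^m\frac1k$. Hence
\begin{equation}\label{block}
\|\varphi\|_W=\tfrac12+2L_m,\qquad\ell_s(\varphi)\ge e^{-s(t_m-t_1)}L_m .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\Phi_0\in APW$ with $1\le\Phi_0\le2$, and let $\eta>0$. There are a block $\varphi$, a number $\varepsilon\in(0,\eta)$ and $s,s'>1/\eta$ such that $\theta_{s,s'}(\log(\Phi_0+\varepsilon\varphi))>\frac1{40}$.
\end{lemma}

\begin{proof}
Choose $m$ so large that $L_m\ge1$ and $\varepsilon:=\frac14(\frac12+2L_m)^{-1}<\eta$. Then $\varepsilon\|\varphi\|_W=\frac14$ and $\varepsilon L_m\ge\frac1{10}$. The set $\Sigma$ has an accumulation point, so for each $s$ we can choose a block $\varphi$ with $t_m-t_1\le s^{-2}$.

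By Gelfand theory, $\log\Phi_0$ and $g_n=\Phi_0^{-n}$ belong to $APW$, and $\lim\|g_n\|_W^{1/n}=\|\Phi_0^{-1}\|_\infty\le1$. Thus $\sum_n4^{-n}\|g_n\|_W<\infty$. Let $\mu_n=\hat g_n(0)\in[2^{-n},1]$. We have the expansion, convergent in $APW$,
\[
\log(\Phi_0+\varepsilon\varphi)=\log\Phi_0+\sum_{n\ge1}\frac{(-1)^{n-1}}n(g_n-\mu_n)(\varepsilon\varphi)^n+\sum_{n\ge1}\frac{(-1)^{n-1}}n\mu_n(\varepsilon\varphi)^n .
\]
Apply $\ell_s$ and let $s\to\infty$. The first term tends to $0$. The frequencies of $\varphi^n$ have modulus at most $ns^{-2}$, so the second term is bounded by
\[
\sum_{n\ge1}4^{-n}\sum_{\gamma\ne0}|\hat g_n(\gamma)|\min\big(1,e^{-s|\gamma|+n/s}\big),
\]
which tends to $0$ by dominated convergence. By \eqref{ell} and \eqref{block}, the third term is at least
\[
\frac{e^{-1/s}}{20}-\sum_{n\ge2}\frac{4^{-n}}{2n}\ \ge\ \frac{e^{-1/s}}{20}-\frac1{48}.
\]
Since $\frac1{20}-\frac1{48}>\frac1{40}$, we get $\ell_s(\log(\Phi_0+\varepsilon\varphi))>\frac1{40}$ for large $s$. Fix such an $s$ and its block. By \eqref{ell}, any sufficiently large $s'$ will do.
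\end{proof}

Starting from $\Phi_0=1$, apply the lemma repeatedly to obtain $\Phi_k=\Phi_{k-1}+\varepsilon_k\varphi_k$ and numbers $s_k,s_k'$. At step $k$, take $\eta\le2^{-k}$ so small that $\theta_{s_l,s_l'}(\log\Phi_k)>\frac1{40}$ remains true for all $l<k$. Then $1\le\Phi_k\le2$, and the uniform limit $\Phi$ satisfies
\begin{equation}\label{drift}
\theta_{s_k,s_k'}(\log\Phi)\ge\tfrac1{40}\quad\text{for all }k,\qquad s_k,s_k'\to\infty .
\end{equation}
Let $m_k$, $Q^{(k)}$ and $t_j^{(k)}$ be the data of $\varphi_k$. On $H=Y=\bigoplus_k\mathbb C^{m_k}$, put $A_d=0$, $D_d=0$ and
\[
\tau=\bigoplus_k\operatorname{diag}\big(t_j^{(k)}\big),\qquad B_d=\bigoplus_k\sqrt{\varepsilon_k/m_k}\,(1,\dots,1)^{\top},\qquad C_d=\bigoplus_k\big(Q^{(k)}\big)^{\frac12}.
\]
Here $B_d$ is a vector of $H$, since $\sum\varepsilon_k\le1$. We have $G(s)=C_de^{-s\tau}B_d$ and $1+\|G(\ii\omega)\|^2=\Phi(\omega)$. Since $|\chi_0|\ge1$, it follows from \eqref{outer} and \eqref{drift} that $\chi_0(s)$ has no limit. By Lemma~\ref{lem:fail}, the Weiss--Weiss equation fails.

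In this example $\sum_j\beta_j^2=\|B_d\|^2<\infty$. So \eqref{summ} cannot be weakened to square summability in Theorem~\ref{thm:WW}(a).

\subsection{Two incommensurate travel times without detectability}\label{ex:two}

Let $\tau_1,\tau_2\in\Sigma$ have irrational ratio. We use Agler's realization theorem \cite{Ag}. It states that every holomorphic function $g$ on the bidisc with $|g|\le1$ can be written as
\[
g(\lambda)=D_d+C_dE(\lambda)\big(I-A_dE(\lambda)\big)^{-1}B_d,\qquad E(\lambda)=\lambda_1E_1+\lambda_2E_2 .
\]
Here $E_1,E_2$ are complementary orthogonal projections on a separable Hilbert space $H$, and $\left[\begin{smallmatrix}A_d&B_d\\C_d&D_d\end{smallmatrix}\right]$ is a contraction on $H\oplus\mathbb C$.

With $\tau=\tau_1E_1+\tau_2E_2$, the system \eqref{sys} has the transfer function $G(s)=g(e^{-s\tau_1},e^{-s\tau_2})$. It satisfies (FC) with $u=0$, because
\[
\tfrac{\d}{\d t}\|z\|_X^2=\|z(0,t)\|^2-\|z(1,t)\|^2\le|u|^2-|y|^2 .
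\]
It remains to choose $g$.

The map $\iota(\omega)=(e^{-\ii\omega\tau_1},e^{-\ii\omega\tau_2})$ is injective, and its image is a null set for the Haar measure $\mu_\infty$ of $\mathbb T^2$. Let $\mu_s$ be the image of $\nu_s$ under $\iota$. Its Fourier coefficients are $e^{-s|n_1\tau_1+n_2\tau_2|}$, so $\mu_s\to\mu_\infty$ weakly. We construct polynomials $g_k$ and numbers $s_k,s_k'\ge k$ such that $h_k=|g_1|+\dots+|g_k|$ satisfies $h_k<1$ on $\mathbb T^2$, and
\begin{equation}\label{hump}
\int h_k\,\d\mu_s<\tfrac1{10}\quad\text{for }s\in\{s_1',\dots,s_k',\infty\},\qquad\int|g_k|\,\d\mu_{s_k}>\tfrac45 .
\end{equation}

Put $h_0=0$ and suppose that step $k-1$ is done. Let $\rho=\mu_\infty+\sum_{l<k}\mu_{s_l'}$ and $\epsilon>0$. Choose $a$ with $\rho(\iota\{|\omega|\ge a\})<\epsilon$. Next choose $s_k$, and then $a'$, so large that the compact set $K=\iota\{a\le|\omega|\le a'\}$ satisfies
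\[
\mu_{s_k}(K)>\tfrac{19}{20},\qquad\text{and}\qquad\int h_{k-1}\,\d\mu_{s_k}<\tfrac1{10}.
\]
Take a continuous $\psi:\mathbb T^2\to[0,1]$ with $\psi=1$ on $K$ and $\int\psi\,\d\rho<\epsilon$. The function $f=\frac{99}{100}(1-h_{k-1})\psi$ satisfies
\[
h_{k-1}+f<1,\qquad\int f\,\d\rho<\epsilon,\qquad\int f\,\d\mu_{s_k}>\tfrac{99}{100}\cdot\tfrac{17}{20}>\tfrac45 .
\]
Approximate $f$ uniformly by a trigonometric polynomial, and multiply it by a monomial to obtain an analytic polynomial $g_k$. If $\epsilon$ and the approximation error are small, then $h_k<1$, and \eqref{hump} holds apart from the condition at $s_k'$. That condition holds for any large $s_k'$, since $\mu_s\to\mu_\infty$.

We have $\sum|g_k|\le1$ on $\mathbb T^2$. By the Poisson formula and dominated convergence, $g=\sum g_k$ is holomorphic and bounded by $1$ on the bidisc, and $G(\ii\omega)=\sum_kg_k(\iota(\omega))$ almost everywhere. From \eqref{hump} and $|g|\ge2|g_k|-1$ we get
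\[
\int|G(\ii\omega)|\,\d\nu_{s_k}\ge\tfrac35,\qquad\int|G(\ii\omega)|\,\d\nu_{s_k'}\le\tfrac1{10}.
\]
For $0\le x\le1$, we have $x^2\log2\le\log(1+x^2)\le x$. So \eqref{outer} and Jensen's inequality give
\[
\log|\chi_0(s_k)|^2\ge\tfrac9{25}\log2>\tfrac15,\qquad\log|\chi_0(s_k')|^2\le\tfrac1{10}.
\]
By Lemma~\ref{lem:fail}, both the Weiss--Weiss equation and the relaxed equation fail for this passive system with one input and one output.

\subsection{Uncountably many travel times}\label{ex:unc}

Let $\Sigma$ be uncountable. It then carries a probability measure $\mu$ without atoms. Take $H=Y=\LL^2(\mu)$, $(\tau f)(t)=tf(t)$, $A_d=0$ and $D_d=0$, and let $B_d$ be the constant function $1$. Again (FC) and (DET) hold, for any $C_d$. For an orthogonal projection $Q$, put
\[
m_s(Q)=\int\|Qe^{-\ii\omega\tau}B_d\|^2\,\d\nu_s(\omega).
\]
If $Q$ projects onto the span of a unit vector $f$, then
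\[
m_s(Q)=\iint e^{-s|t-t'|}\,\overline{f(t)}f(t')\,\d\mu(t)\,\d\mu(t')\to0\qquad(s\to\infty),
\]
because the diagonal is a null set. This is the argument of Wiener's theorem on continuous measures. Thus $m_s(Q)\to0$ for every $Q$ of finite rank. On the other hand, for fixed $s$, the value $m_s(Q)$ increases to $1$ as $Q$ increases to $I$.

We can therefore choose inductively $s_k\to\infty$ and mutually orthogonal projections $Q_k$ of finite rank with $m_{s_k}(Q_k)>\frac9{10}$. Let $C_d=\sum_{k\text{ even}}Q_k$. Then $m_{s_k}(C_d)>\frac9{10}$ for even $k$, and $m_{s_k}(C_d)<\frac1{10}$ for odd $k$. Since $x\log2\le\log(1+x)\le x$ on $[0,1]$, formula \eqref{outer} gives
\[
\log|\chi_0(s_k)|^2>\tfrac9{10}\log2\quad(k\text{ even}),\qquad\log|\chi_0(s_k)|^2<\tfrac1{10}\quad(k\text{ odd}).
\]
By Lemma~\ref{lem:fail}, the relaxed equation fails. This completes the proof of Theorem~\ref{thm:main}.

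\section{Perspectives}\label{sec:persp}

The three examples use an infinite-dimensional space $H$. For finite networks with incommensurate travel times, Theorems~\ref{thm:node} and~\ref{thm:WW} apply under (FC) and (DET), and we have not decided whether (DET) can be dropped there. For infinitely many travel times, the best summability condition between $\sum\beta_j<\infty$ and $\sum\beta_j^2<\infty$ remains to be found. It would also be useful to know which assumptions on the boundary operators restore \eqref{WW} for a continuum of speeds.

\end{document}
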